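\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Geom}{\mathrm{Geom}}
\allowdisplaybreaks

\begin{document}

\title{How Much Synchronization Do Botnets Need?\\ The Min-Max Guesswork of Asynchronous Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The agents of a distributed brute-force attack do not control the order in which their queries reach the target. Salamatian, Huleihel, Beirami, Cohen and M\'edard modeled this by a min-max problem, in which the order is chosen against the agents without seeing the password or the realized guesses. For i.i.d.\ passwords they found the exponent of its value. We determine the value itself. For every password distribution on a finite set and every non-decreasing cost, i.i.d.\ guessing is exactly min-max optimal, even if the agents may share randomness. We then study $m\ge2$ agents whose own queries stay in order, so that only the interleaving is adversarial. For every distribution, the min-max $\rho$-th moment of the number of guesses is given, up to factors depending only on $\rho>0$, by a convex program with one Kraft-type constraint for each window of ranks $[t,mt)$. Its largest possible ratio to the synchronous optimum is $(1+o(1))\Gamma(1+\rho)(\log m)^\rho$ as $m\to\infty$. For length-$n$ passwords from a fixed non-uniform i.i.d.\ source, the ratio is of order $\min\{\log m,\sqrt n\}^\rho$, and we find the value up to a factor $1+o(1)$ whenever $m$ and $n$ both tend to infinity. For such passwords, i.i.d.\ guessing remains optimal up to a factor $1+o(1)$ if and only if $\log m/\sqrt n\to\infty$.
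\end{abstract}

\section{Introduction}\label{sec:intro}

A server that limits the number of login attempts per address forces an attacker to spread its queries over many machines. These machines run at different speeds, and none of them knows how far the attack has progressed. To assess such a defense, one needs to know how many additional queries this ignorance costs.

The usual measure of effort is guesswork. Alice draws a password $X$ from a known distribution, and Bob submits candidates until one of them equals $X$. If Bob controls the order of his queries, he goes through the passwords from the most to the least likely, and needs $G^*(X)$ queries, where $G^*(X)$ is the rank of $X$. Salamatian et al.~\cite{SHBCM} replaced Bob by a set of agents whose queries are delivered in the worst order. Their main theorem states that, for an i.i.d.\ password of length $n$ and independent agents, the min-max $\rho$-th moment of the number of queries is $\exp\{n\rho H_{1/(1+\rho)}+o(n)\}$, where $H_\alpha$ is the R\'enyi entropy. This is also the exponent of $\E[G^*(X)^\rho]$, and it is attained by i.i.d.\ guesses from a tilted distribution.

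An exponent cannot tell whether asynchrony is free or costs a growing factor, and it does not show how the cost depends on the number of agents. It also leaves open whether the agents can do better than i.i.d.\ guessing, for instance by dividing the passwords among themselves at random, or by counting their own queries. We answer these questions under the following assumptions.
\begin{enumerate}
\item There is one password, drawn from a known distribution on a finite set. Only Section~\ref{sec:iid} assumes that it is an i.i.d.\ string.
\item The agents may agree on a plan and share randomness beforehand. They learn nothing during the attack until it succeeds.
\item As in \cite{SHBCM}, the order of delivery may depend on the agents' strategy, but not on the password or on the outcomes of their random choices.
\end{enumerate}

\textbf{Related Work: }Guesswork was introduced by Massey \cite{Massey}, and Ar\i kan \cite{Arikan} related its moments to R\'enyi entropy. The best i.i.d.\ guesser was studied by Bozta\c{s} \cite{Boztas} and in \cite{SHBCM}, and the underlying optimization goes back to Campbell \cite{Campbell}. Merhav and Cohen \cite{MerhavCohen} attained the optimal exponent with a guessing distribution that depends neither on $\rho$ nor on the source, including for hidden Markov sources. Later work treats individual sequences \cite{Merhav}, distortion \cite{Kuzuoka}, and noise-guessing decoders \cite{MCY}. For integer $\rho$, Kuzuoka \cite{Kuzuoka} bounds the penalty for asynchrony among $N$ candidates by a factor of order $(\log N)^\rho$. The converse bounds in this line of work are inherited from synchronous guessing or concern a restricted class of guessers. We are not aware of one that separates the min-max value of \cite{SHBCM} from the synchronous optimum.

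Two results in distributed computing are close to our second model. Fraigniaud, Korman and Rodeh \cite{FKR,KR} consider a known number of non-communicating searchers that move in lock-step, and show that they lose only a constant factor. Their searchers sample from a set of boxes that grows with time, and their lower bounds use the fact that a searcher opens at most $t$ boxes in $t$ steps. We use both ideas. Feinerman, Korman, Lotker and Sereni \cite{FKLS} show that searchers in the plane who do not know their number $k$ lose a factor of roughly $\log k$, because each must prepare for every team size. The same mechanism produces our logarithm. Here, however, the number of agents is known, the uncertainty comes from the schedule, and we seek the optimum for each password distribution.

\textbf{Main Contributions: }Theorem~\ref{thm:exact} solves the min-max problem of \cite{SHBCM} exactly, for every finite source, every non-decreasing cost, and arbitrarily dependent agents. For the expected number of guesses the value is $\exp\{H_{1/2}(X)\}$. For i.i.d.\ strings and any $\rho>0$, the factor $e^{o(n)}$ in the theorem of \cite{SHBCM} becomes $\Gamma(1+\rho)+o(1)$.

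That result uses the freedom to reorder the queries of a single agent, or else infinitely many agents. Our main work concerns $m$ agents whose own queries arrive in order, a variant that \cite{SHBCM} mentions but does not solve. Theorem~\ref{thm:window} characterizes its value for every source, up to factors depending only on $\rho$, and gives sharper bounds for large $m$. Corollary~\ref{cor:worst} shows that the worst-case price of asynchrony is asymptotic to $\Gamma(1+\rho)(\log m)^\rho$. For non-uniform i.i.d.\ passwords, Theorem~\ref{thm:iid} gives the value up to a factor $1+o(1)$ as $m,n\to\infty$, through an explicit function of $\log m/\sqrt n$. With polynomially many agents, for example, the optimal strategy loses a factor of order $(\log n)^\rho$, whereas the best i.i.d.\ strategy loses $n^{\rho/2}$.

Section~\ref{sec:notation} sets up the problem. Section~\ref{sec:async} treats arbitrary orders, Section~\ref{sec:order} treats order-preserving ones, and Section~\ref{sec:iid} specializes to i.i.d.\ passwords. Two auxiliary lemmas are proved in the appendix.

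\section{Notation and Background}\label{sec:notation}

Logarithms are natural, $[x]_+=\max\{x,0\}$, and $\rho>0$ is fixed. We write $a\asymp b$ if $a/b$ lies between two positive constants. The variable $\xi$ is exponential with mean one, and $\Gamma_\rho\triangleq\Gamma(1+\rho)=\E[\xi^\rho]$. The variable $\Geom(q)$ is the time of the first success in independent trials with success probability $q$, and is infinite if $q=0$. For every $\delta>0$ there is a constant $C_\delta$, depending also on $\rho$, such that
\begin{equation}\label{eq:split}
(u+v)^\rho\le(1+\delta)u^\rho+C_\delta v^\rho\qquad(u,v\ge0).
\end{equation}

We identify each password with its rank. Thus $X$ has a distribution $P=(p_1,\dots,p_N)$ with $p_1\ge\dots\ge p_N>0$, and $G^*(X)=X$. Guesses outside the support never help, so all guesses lie in $\{1,\dots,N\}$. Let
\[
S(P)\triangleq\sum_i p_i\,i^\rho,\qquad
R(P)\triangleq\Big(\sum_i p_i^{\frac1{1+\rho}}\Big)^{1+\rho}=e^{\rho H_{1/(1+\rho)}(X)}.
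\]
Here $S(P)$ is the synchronous optimum: no sequence of guesses independent of $X$ has a smaller $\rho$-th moment. H\"older's inequality shows that, for non-negative $r_i$ and $w_i$,
\begin{equation}\label{eq:holder}
\sum_i r_iw_i\le1\quad\Longrightarrow\quad
\sum_i p_ir_i^{-\rho}\ge\Big(\sum_i p_i^{\frac1{1+\rho}}w_i^{\frac\rho{1+\rho}}\Big)^{1+\rho}.
\end{equation}
In particular, the minimum of $\sum_ip_iQ_i^{-\rho}$ over distributions $Q$ is $R(P)$. It is attained by the tilted distribution $Q_i\propto p_i^{1/(1+\rho)}$.

\noindent\textbf{Strategies and Schedules: }Let $\calA$ be a non-empty, finite or countable set of agents. A \emph{strategy} is an array of guesses $\{\hat X^{(a)}_j:a\in\calA,\ j\ge1\}$ that is independent of $X$ and otherwise has an arbitrary joint law. A \emph{schedule} is a bijection $\pi:\mathbb N^+\to\calA\times\mathbb N^+$, where $\pi(k)=(a,j)$ means that $\hat X_j^{(a)}$ is the $k$-th query delivered. It is \emph{order-preserving} if $(a,j)$ precedes $(a,j+1)$ for all $a$ and $j$. Let $G(i)$ be the position of the first delivered query equal to $i$, and let $G=G(X)$. The two values of interest are
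\[
U(P)\triangleq\inf_{\text{strategies}}\ \sup_{\pi}\ \E[G^\rho],\qquad
W_m(P)\triangleq\inf_{\substack{\text{strategies}\\|\calA|=m}}\ \sup_{\pi\text{ order-preserving}}\E[G^\rho].
\]
The first is the min-max problem of \cite{SHBCM}, except that we allow dependent agents. All our upper bounds use independent agents, so every result also holds if independence is required. Clearly $W_1(P)=S(P)$ and $S(P)\le W_m(P)\le U(P)$.

For lower bounds we may use a random schedule, independent of $X$ and of the guesses, since an average does not exceed a supremum. It suffices to describe a finite initial segment of the schedule, because such a segment can always be completed, and in an order-preserving way if it preserves order.

\section{Asynchronous Brute-Force Attack}\label{sec:async}

We begin with arbitrary schedules. For a non-decreasing function $f$ on $\mathbb N^+$, put $f(\infty)=\sup f$.

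\begin{theorem}\label{thm:exact}
For every $P$, every $\calA$, and every non-decreasing $f:\mathbb N^+\to[0,\infty)$,
\begin{equation}\label{eq:exact}
\inf_{\text{strategies}}\ \sup_\pi\ \E[f(G)]=\min_Q\sum_ip_i\,\E[f(\Geom(Q_i))],
\end{equation}
where $Q$ ranges over the distributions on $\{1,\dots,N\}$. The infimum is attained by drawing all guesses i.i.d.\ from a minimizer $Q$. If $\calA$ is infinite, the same holds with the supremum restricted to order-preserving schedules.
\end{theorem}

Thus $U(P)$ does not depend on $\calA$, and $W_\infty(P)=U(P)$. The reason is that a scheduler can shuffle a long list of queries, and the beginning of a shuffled list is no better than an i.i.d.\ sample. The next lemma is a one-sided form of the comparison between sampling with and without replacement that underlies finite de Finetti theorems \cite{DF}.

\begin{lemma}\label{lem:sample}
Let $\mathcal D_1,\dots,\mathcal D_L$ be random subsets of $\{1,\dots,N\}$ with any joint law, and let $\nu_i=L^{-1}\sum_a\Pr\{i\in\mathcal D_a\}$. Let $\tau$ be an independent uniform permutation of $\{1,\dots,L\}$. For $1\le k<L$,
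\[
\Pr\{i\notin\mathcal D_{\tau(1)}\cup\dots\cup\mathcal D_{\tau(k)}\}\ge\Big[1-\frac{\nu_i}{1-k/L}\Big]_+^k.
\]
\end{lemma}
\begin{proof}
Condition on the sets, and suppose that $n_i$ of them contain $i$. The probability is then $\prod_{j=0}^{k-1}[1-n_i/(L-j)]_+\ge[1-n_i/(L-k)]_+^k$. The last expression is convex in $n_i$, and $\E[n_i]=L\nu_i$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We use the identity
\begin{equation}\label{eq:tail}
\E[f(G)]=f(1)+\sum_{k\ge1}\big(f(k+1)-f(k)\big)\Pr\{G>k\}.
\end{equation}
If all guesses are i.i.d.\ from $Q$, then $G(i)$ has the law of $\Geom(Q_i)$ under every schedule. By \eqref{eq:tail} the resulting cost is a sum of non-negative continuous functions of $Q$. It is therefore lower semicontinuous and attains its minimum. This gives ``$\le$'' in \eqref{eq:exact}.

Conversely, fix a strategy. Let $Y_1,Y_2,\dots$ be the queries of one agent or, in the order-preserving case, the first queries of distinct agents. Consider the schedule that starts with $Y_1,\dots,Y_L$ in uniformly random order, and let $Q^{(L)}$ be the average of their marginal laws. Along a subsequence of values of $L$, $Q^{(L)}$ converges to some $Q$. Lemma~\ref{lem:sample} with $\mathcal D_a=\{Y_a\}$ gives $\liminf\Pr\{G(i)>k\}\ge(1-Q_i)^k$ along this subsequence, for all $i$ and $k$. By Fatou's lemma in \eqref{eq:tail}, the supremum over schedules is at least the cost of i.i.d.\ guessing from $Q$.
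\end{proof}

\begin{corollary}\label{cor:moment}
For $\rho=1$, $U(P)=(\sum_i\sqrt{p_i})^2$. For any $\rho>0$ and $\epsilon\in(0,1)$ there is $C=C(\rho,\epsilon)$ such that, for every $P$,
\[
(1-\epsilon)\Gamma_\rho R(P)-C\le U(P)\le(1+\epsilon)\Gamma_\rho R(P)+C.
\]
\end{corollary}
\begin{proof}
The first claim follows from $\E[\Geom(q)]=1/q$ and \eqref{eq:holder}. For $0<q<1$ we may realize $\Geom(q)$ as $\lceil\xi/(-\log(1-q))\rceil$. Since $q\le-\log(1-q)\le q/(1-q)$, this gives $\xi/q-\xi\le\Geom(q)\le\xi/q+1$, which also holds for $q=1$. By \eqref{eq:split}, $\E[\Geom(q)^\rho]$ lies between $(1-\epsilon)\Gamma_\rho q^{-\rho}-C$ and $(1+\epsilon)\Gamma_\rho q^{-\rho}+C$. Now minimize over $Q$ in \eqref{eq:exact}.
\end{proof}

\begin{remark}[Fixed number of guesses]
With $f(k)=\mathbf 1\{k>J\}$, the min-max probability of failure after $J$ queries is $\min_Q\sum_ip_i(1-Q_i)^J$. The distribution found in \cite{Boztas} to be the best for i.i.d.\ guessing is therefore optimal among all asynchronous strategies.
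\end{remark}

\section{Constraints on the Order of the Guesses}\label{sec:order}

Suppose now that there are $m<\infty$ agents and that the schedule preserves order. An agent can then use its own query count as a rough clock. When it delivers its $j$-th query, at least $j$ queries have been delivered in total. On the other hand, the first $j$ queries of all the agents number only $mj$. This suggests that the $j$-th query should be shared among the ranks between about $j$ and $mj$.

For real $M\ge2$, call $r\in[0,\infty)^N$ \emph{$M$-admissible} if
\begin{equation}\label{eq:adm}
\sum_{t\le i<Mt}r_i\le1\qquad\text{for all real }t>0.
\end{equation}
It is enough to check integers $t\ge1$, since replacing $t$ by $\lceil t\rceil$ loses no rank. Define
\[
K_M(P)\triangleq\min\Big\{\sum_ip_ir_i^{-\rho}:\ r\text{ is $M$-admissible}\Big\}.
\]
This is a convex program, and $K_M(P)\ge1$. When $M>N$, \eqref{eq:adm} is Kraft's inequality for the lengths $-\log r_i$, and $K_M(P)=R(P)$. For smaller $M$, the inequality is imposed only on windows of ranks.

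\begin{theorem}\label{thm:window}
(i) For every $\epsilon\in(0,1)$ there are $C$ and $m_0$, depending only on $\rho$ and $\epsilon$, such that for all $m\ge m_0$ and every $P$,
\begin{equation}\label{eq:window}
(1-\epsilon)\Gamma_\rho K_{m/(\log m)^C}(P)-C\ \le\ W_m(P)\ \le\ (1+\epsilon)\Gamma_\rho K_{Cm}(P)+C.
\end{equation}
(ii) For all $m\ge2$ and every $P$, $W_m(P)\asymp K_m(P)$, with constants depending only on $\rho$.
\end{theorem}

The two window sizes in \eqref{eq:window} have asymptotically equal logarithms, which is what will give exact constants below. The upper bound is attained by independent agents that all run the same program, while the lower bound allows identities and shared randomness. We first collect some elementary facts, proved in the appendix.

\begin{lemma}\label{lem:basic}
There is a constant $C_0=C_0(\rho)$ such that, for every $P$ and $M\ge2$:
\begin{enumerate}
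\item[(a)] $K_M$ is non-decreasing in $M$, $K_M\le R$, and $K_{M^k}\le k^\rho K_M$ for integers $k\ge1$;
\item[(b)] the vector $r_i=1/(i(1+\log M))$ is $M$-admissible, so $K_M\le(1+\log M)^\rho S$;
\item[(c)] $S\le C_0K_M$;
\item[(d)] for every random sequence of queries and every $D\ge1$, $\sum_ip_ii^\rho\Pr\{G(i)\le i/D\}\le C_0S/D$.
\end{enumerate}
\end{lemma}

The strategy combines sampling from a sliding window with a slow deterministic pass through the list. The deterministic pass guarantees that no password is left behind by the window.

\begin{lemma}[Achievability]\label{lem:ach}
Let $b\ge2$ be an integer, let $M=b^2m$, and let $r$ be $M$-admissible and positive. There is a strategy with independent, identically distributed agents under which, for every order-preserving schedule and every $i$, $G(i)$ is stochastically dominated by
\begin{equation}\label{eq:dom}
1+\frac{\xi/r_i+i/b}{1-1/b}.
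\end{equation}
\end{lemma}
\begin{proof}
If $b$ divides $j$, the $j$-th query of each agent is $\min\{j/b,N\}$. Otherwise it is drawn independently of everything else, from a distribution that gives mass at least $r_i$ to each $i$ with $j/b<i<Mj/b$. Such a distribution exists by \eqref{eq:adm}.

Fix a schedule, a rank $i$ and an integer $T\ge0$, and consider the first $T$ queries delivered. They consist of an initial segment of each agent's list. If one segment has length at least $bi$, it contains $i$, and $G(i)\le T$. Otherwise all these queries have index $j<bi$. At most $T/b$ of them have an index divisible by $b$, and at most $m\cdot bi/M=i/b$ of them have index $j\le bi/M$. Each remaining query equals $i$ with probability at least $r_i$, independently of the others. In both cases,
\[
\Pr\{G(i)>T\}\le\exp\big\{-r_i[(1-1/b)T-i/b]_+\big\}.
\]
The right side is the probability that the fraction in \eqref{eq:dom} exceeds $T$. The added $1$ accounts for non-integer $T$.
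\end{proof}

For the converse we must extract an admissible vector from an arbitrary strategy. If the scheduler picks agents at random and lets each of them run up to its $t$-th query, then the attack resembles i.i.d.\ guessing from a distribution $q_t$. We cut the ranks into blocks and, for each block, let the scheduler use the value of $t$ that serves this block worst. All blocks that meet a given window have one possible value of $t$ in common, and this yields \eqref{eq:adm}. Gaps between the blocks keep the stages from interfering. We remove the gaps by averaging over their position, as in the shifting technique of Hochbaum and Maass \cite{HM}.

\begin{lemma}[Converse]\label{lem:conv}
Let $b\ge4$ be an integer, and put
\[
A=b^2(1+\log m),\qquad\lambda=\lceil4bA^{1+\rho}\rceil,\qquad M=\frac{m}{4b^3A\lambda^{2b}}.
\]
If $M\ge2$, then for every $P$,
\begin{equation}\label{eq:conv}
\gamma_bK_M(P)\le\frac{(1+1/b)^\rho}{(1-1/b)^{1+\rho}}\Big[\Big(1+\frac{C_0}b+\frac{\Gamma_\rho}{b^\rho}\Big)W_m(P)+\Gamma_\rho b^\rho\Big],
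\end{equation}
where $\gamma_b\triangleq e^{-1/(b-2)}(1-2/b)^\rho\int_0^b\rho u^{\rho-1}e^{-u}\,du$. Note that $\gamma_b\le\Gamma_\rho$ and $\gamma_b\to\Gamma_\rho$ as $b\to\infty$.
\end{lemma}
\begin{proof}
Fix a strategy, and let $V$ be the supremum of $\E[G^\rho]$ over order-preserving schedules. For integers $t\ge1$ define
\[
q_t(i)\triangleq\frac1{mt}\sum_{a\in\calA}\Pr\big\{i\in\{\hat X_1^{(a)},\dots,\hat X_t^{(a)}\}\big\},
\qquad\text{so that}\quad\sum_iq_t(i)\le1.
\]

\emph{Step 1: Blocks.} Fix a shift $d\in\{0,\dots,b-1\}$. Among the intervals $[\lambda^u,\lambda^{u+1})$, $u=0,1,\dots$, those with $u\equiv d\pmod b$ are called gaps. The maximal runs of the other intervals are called blocks, and we keep only the blocks that contain a rank. A block $B=[x,y)$ has $y/x\le\lambda^b$, and the next block starts at $\lambda y$. Call an integer $t\ge1$ \emph{allowed} for $B$ if
\begin{equation}\label{eq:allowed}
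2bAy/m\le t\le\max\{1,x/b^2\}.
\end{equation}

Let $w\ge1$ be an integer. We claim that $t_w\triangleq\lceil w/(2b^2\lambda^b)\rceil$ is allowed for every block that meets $[w,Mw)$. Such a block has $x\ge w/\lambda^b$ and $y\le\lambda^bMw$. By the choice of $M$, we get $2bAy/m\le w/(2b^2\lambda^b)\le t_w$. Moreover, either $t_w=1$ or $t_w\le w/(b^2\lambda^b)\le x/b^2$. This proves the claim. In particular, every block has an allowed value.

Let $t_B$ minimize $\sum_{i\in B}q_t(i)$ over the values allowed for $B$. Put $v_i=q_{t_B}(i)$ for $i\in B$, and $v_i=0$ in the gaps. Summing over the blocks that meet $[w,Mw)$ gives
\[
\sum_{w\le i<Mw}v_i\le\sum_B\sum_{i\in B}q_{t_B}(i)\le\sum_B\sum_{i\in B}q_{t_w}(i)\le1.
\]
So $v$ is $M$-admissible. Define
\[
r_i\triangleq v_i+\frac1{b\,i(1+\log m)}.
\]
By Lemma~\ref{lem:basic}(b) and $M\le m$, the vector $r/(1+1/b)$ is $M$-admissible. Also $Ai\,r_i\ge b$.

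\emph{Step 2: The schedule.} There is one stage for each block, in increasing order. In the stage of $B=[x,y)$, draw a fresh uniform permutation of the agents. The first $k_B\triangleq\lceil Ay/t_B\rceil$ agents in this permutation take turns, and each delivers those of its first $t_B$ queries that have not been delivered yet. This schedule preserves order. By \eqref{eq:allowed} and $m\ge2b$, we have $k_B\le m/(2b)+1\le m/b$.

The stage delivers at most $k_Bt_B\le2Ay$ queries. The right endpoints of the earlier blocks are distinct powers of $\lambda$ not exceeding $x/\lambda$. Hence the earlier stages together deliver at most $4Ax/\lambda\le x/D$ queries, where $D\triangleq bA^\rho$.

\emph{Step 3: One password.} Fix $i\in B$ and write $t=t_B$. Let $0<T\le Ai$ and $k=\lceil T/t\rceil$, so that $k\le k_B$. Suppose that $G(i)>i/D$, so that no earlier stage delivers $i$. Suppose also that none of the first $k$ agents of this stage has $i$ among its first $t$ queries. After their turns, at least $kt\ge T$ queries have been delivered, counting those of earlier stages, and none equals $i$. Thus $G(i)>T$. Lemma~\ref{lem:sample}, with $L=m$ and $\nu_i=tv_i$, now gives
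\begin{equation}\label{eq:surv}
\Pr\{G(i)>T\}\ge\Big[1-\frac{tv_i}{1-1/b}\Big]_+^k-\Pr\{G(i)\le i/D\}.
\end{equation}

Assume first that $tv_i\le1/b$. Using $1-u\ge e^{-u/(1-u)}$ for $0\le u<1$, and $ktv_i\le Tr_i+1/b$, we bound the first term in \eqref{eq:surv} from below by
\[
\exp\Big\{-\frac{ktv_i}{1-2/b}\Big\}\ge e^{-1/(b-2)}\exp\Big\{-\frac{Tr_i}{1-2/b}\Big\}.
\]
Multiply \eqref{eq:surv} by $\rho T^{\rho-1}$ and integrate over $0<T\le Ai$. Since $Ai\,r_i\ge b$, the result is
\[
\E[G(i)^\rho]\ge\gamma_br_i^{-\rho}-(Ai)^\rho\Pr\{G(i)\le i/D\}.
\]
If instead $tv_i>1/b$, then $1/r_i\le bt\le\max\{b,i/b\}$ by \eqref{eq:allowed}. So every rank $i$ outside the gaps satisfies
\[
\gamma_br_i^{-\rho}\le\E[G(i)^\rho]+(Ai)^\rho\Pr\{G(i)\le i/D\}+\Gamma_\rho\big(b^\rho+(i/b)^\rho\big).
\]
Multiply by $p_i$ and sum. Lemma~\ref{lem:basic}(d) and $S(P)\le V$ yield
\begin{equation}\label{eq:oneshift}
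\gamma_b\sum_{i\text{ outside the gaps}}p_ir_i^{-\rho}\le\Big(1+\frac{C_0}b+\frac{\Gamma_\rho}{b^\rho}\Big)V+\Gamma_\rho b^\rho.
\end{equation}

\emph{Step 4: Averaging over the shift.} Write $r^{(d)}$ for the vector obtained from the shift $d$, and let $\bar r=b^{-1}\sum_dr^{(d)}$. Then $\bar r/(1+1/b)$ is $M$-admissible, so $K_M(P)\le(1+1/b)^\rho\sum_ip_i\bar r_i^{-\rho}$. Each rank $i$ lies in a gap for exactly one shift $d(i)$. Dropping that term and using the convexity of $u\mapsto u^{-\rho}$,
\[
\bar r_i^{-\rho}\le(1-1/b)^{-\rho}\,\frac1{b-1}\sum_{d\ne d(i)}\big(r_i^{(d)}\big)^{-\rho}.
\]
Applying \eqref{eq:oneshift} to each of the $b$ shifts gives \eqref{eq:conv} with $V$ in place of $W_m(P)$. Finally, take the infimum over strategies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Apply Lemma~\ref{lem:ach} to a minimizer for $K_M$, where $M=b^2m$. By \eqref{eq:split} and Lemma~\ref{lem:basic}(c),
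\[
W_m\le\frac{(1+\delta)\Gamma_\rho}{(1-1/b)^\rho}K_M+2^\rho C_\delta\Big(1+\frac{C_0K_M}{(b-1)^\rho}\Big).
\]
Choosing $\delta$ small and then $b$ large proves the upper bound in \eqref{eq:window}, in fact for every $m\ge1$. For the lower bound, fix $b=b(\rho,\epsilon)$ large in Lemma~\ref{lem:conv}. Then $4b^3A\lambda^{2b}=O((\log m)^{1+2b(1+\rho)})$, so $M\ge m/(\log m)^C\ge2$ for a suitable $C$ and all large $m$. Part (i) follows because $K_M$ is monotone in $M$.

For (ii), take $\epsilon=1/2$. The additive constants can be absorbed, since $W_m\ge1$ and $K_m\ge1$. For $m\ge2$ we have $Cm\le m^k$ with a fixed $k$, so $K_{Cm}\le k^\rho K_m$. For $m$ above some $m_1(\rho)$ we have $m/(\log m)^C\ge\sqrt m\ge2$, and $K_{\sqrt m}\ge2^{-\rho}K_m$. For $2\le m\le m_1$, use $W_m\ge S\ge(1+\log m_1)^{-\rho}K_m$.
\end{proof}

We can now identify the largest price that $m$ agents may have to pay.

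\begin{corollary}\label{cor:worst}
As $m\to\infty$,
\[
\sup_P\frac{W_m(P)}{S(P)}=(1+o(1))\,\Gamma_\rho(\log m)^\rho,
\]
where $P$ ranges over all distributions with finite support. The upper bound is attained by a strategy that depends only on $m$ and on the ranking of the passwords, and not on $\rho$.
\end{corollary}
\begin{proof}
In Lemma~\ref{lem:ach} take $b=\lceil\log m\rceil$ and $r_i=1/(i(1+\log M))$. Then \eqref{eq:dom} is at most $i\,[2+\xi(1+\log M)/(1-1/b)]$, and $\log M\sim\log m$. Hence $\E[G(i)^\rho]\le(1+o(1))\Gamma_\rho(i\log m)^\rho$, uniformly in $i$.

For the lower bound, fix $\epsilon$, let $M=m/(\log m)^C$ as in \eqref{eq:window}, and take the Zipf law $p_i\propto i^{-1-\rho}$ on $N=\lfloor M\rfloor-1$ passwords. Then $K_M=R$, and $R/S=(\sum_{i\le N}1/i)^\rho\sim(\log m)^\rho$. Apply \eqref{eq:window}, note that $S\ge1$, and let $\epsilon\to0$.
\end{proof}

\section{Long i.i.d.\ Passwords}\label{sec:iid}

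Let the password be a string of $n$ i.i.d.\ letters from a fixed distribution $P_X$ on a finite alphabet, and denote its law by $P_X^n$. We assume that $P_X$ is not uniform on its support. Let $Q_X\propto P_X^{1/(1+\rho)}$ be the tilted distribution, and put
\[
\sigma^2\triangleq\mathrm{Var}_{Q_X}\big(\log Q_X(X)\big)>0,\qquad R_n\triangleq R(P_X^n)=e^{n\rho H_{1/(1+\rho)}(P_X)}.
\]
Corollary~\ref{cor:moment} gives $U(P_X^n)=(1+o(1))\Gamma_\rho R_n$. With $\phi$ the standard normal density, define for $c>0$
\begin{equation}\label{eq:Lambda}
\Lambda_\rho(c)\triangleq\Bigg(\int_0^c\Big(\sum_{j\in\mathbb Z}\phi(z+jc)^{1+\rho}\Big)^{\frac1{1+\rho}}dz\Bigg)^{1+\rho}.
\end{equation}

\begin{theorem}\label{thm:iid}
For every sequence $m_n\to\infty$,
\[
W_{m_n}(P_X^n)=(1+o(1))\,\Gamma(1+\rho)\,\Lambda_\rho\Big(\frac{\log m_n}{\sigma\sqrt n}\Big)\,e^{n\rho H_{1/(1+\rho)}(P_X)}.
\]
The function $\Lambda_\rho$ is continuous, takes values in $(0,1)$, and tends to $1$ as $c\to\infty$. As $c\to0$, $\Lambda_\rho(c)\sim c^\rho(2\pi)^{-\rho/2}(1+\rho)^{-1/2}$.
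\end{theorem}

For example, let the letters be Bernoulli$(1/5)$ and let $\rho=1$. Under arbitrary schedules the min-max expected number of guesses is exactly $1.8^n$. Under order-preserving schedules, with $m\to\infty$ and $\log m=o(\sqrt n)$, it is asymptotic to $1.8^n\cdot3\log_2m/(2\sqrt{2\pi n})$.

The scale $\sqrt n$ appears because the logarithm of the rank is approximately Gaussian under the tilted law. Let $Q_i$ be the $Q_X^n$-probability of the string of rank $i$, so that $p_i=R_nQ_i^{1+\rho}$. With $H(Q_X)$ the Shannon entropy, define
\[
z_i\triangleq\frac{\log i-nH(Q_X)+\frac12\log n}{\sigma\sqrt n},\qquad\mu_n\triangleq\sum_iQ_i\,\delta_{z_i}.
\]
Estimates like the following are familiar from source coding and guesswork \cite{KV,BCCDM}. The appendix proves the form that we need.

\begin{lemma}\label{lem:rank}
With constants depending on $P_X$ and $\rho$:
\begin{enumerate}
\item[(a)] $iQ_i\le C_1/\sqrt n$ for all $i$ and $n$;
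\item[(b)] for each fixed $\zeta>0$, $\mu_n(J)=\int_J\phi+O(1/\sqrt n)$ uniformly over intervals $J\subseteq[-\zeta,\zeta]$;
\item[(c)] $S(P_X^n)\asymp n^{-\rho/2}R_n$.
\end{enumerate}
\end{lemma}

We next rewrite $\Lambda_\rho$ in a form that extends to $c=0$. Put $s=1+\rho$ and
\[
g_c(z)\triangleq\Big(c\sum_{j\in\mathbb Z}\phi(z+jc)^s\Big)^{1/s}\quad(c>0),\qquad g_0(z)\triangleq\Big(\int\phi^s\Big)^{1/s}.
\]
The Riemann sum $g_c(z)^s$ differs from $\int\phi^s$ by at most $c\int|(\phi^s)'|$. Hence $g_c(z)$ is positive and jointly continuous on $[0,\infty)\times\mathbb R$. It has period $c$ in $z$. Let $\bar g(c)\triangleq\int_0^1g_c(cu)\,du$, which is positive and continuous on $[0,\infty)$, and let $\psi_c\triangleq g_c/\phi$. Then
\begin{equation}\label{eq:ident}
\Lambda_\rho(c)=c^\rho\,\bar g(c)^s\quad(c>0),\qquad\int_{\mathbb R}\psi_c^{-\rho}\phi=\bar g(c)\quad(c\ge0).
\end{equation}
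The second identity is immediate for $c=0$. For $c>0$, summing over periods gives $\int_{\mathbb R}\phi^sg_c^{-\rho}=c^{-1}\int_0^cg_c^{s-\rho}=\bar g(c)$.

The first identity in \eqref{eq:ident} gives the continuity of $\Lambda_\rho$ and its behavior at zero, since $\int\phi^s=(2\pi)^{-\rho/2}s^{-1/2}$. The $\ell^s$ norm in \eqref{eq:Lambda} is at least any one of its entries, and is strictly less than their sum. Therefore
\[
\int_{-c/2}^{c/2}\phi\le\Lambda_\rho(c)^{1/s}<1.
\]
This proves all the properties of $\Lambda_\rho$ stated in the theorem.

\begin{lemma}\label{lem:K}
If $M_n\to\infty$ and $c_n=\log M_n/(\sigma\sqrt n)$, then $K_{M_n}(P_X^n)=(1+o(1))\Lambda_\rho(c_n)R_n$.
\end{lemma}
\begin{proof}
Write $c=c_n$ and $M=M_n$. The ratio $\kappa_n\triangleq K_M(P_X^n)/R_n$ is the minimum of $\sum_iQ_i^sr_i^{-\rho}$ subject to
\begin{equation}\label{eq:zwin}
\sum_{i:\ \tau\le z_i<\tau+c}r_i\le1\qquad\text{for all }\tau\in\mathbb R.
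\end{equation}
By passing to subsequences, we may assume that $c_n\to c_*\in[0,\infty]$. If $c_*=\infty$, then $\kappa_n\le1$, while \eqref{eq:holder} applied to one window gives $\kappa_n\ge\mu_n([-c/2,c/2))^s\to1$. This settles that case, so assume $c_*<\infty$. For each fixed $\zeta$, the functions $\psi_c$ converge uniformly on $[-\zeta,\zeta]$, and Lemma~\ref{lem:rank}(b) gives
\begin{equation}\label{eq:weak}
\int_{[-\zeta,\zeta]}\psi_c^{-\rho}\,d\mu_n\longrightarrow\int_{-\zeta}^\zeta\psi_{c_*}^{-\rho}\phi.
\end{equation}
By \eqref{eq:ident}, the right side increases to $\bar g(c_*)$ as $\zeta\to\infty$.

\emph{Lower bound.} We average the constraints against the distribution function
\[
F(z)\triangleq\frac{\sum_{j\ge0}\phi(z-jc)^s}{\sum_{j\in\mathbb Z}\phi(z-jc)^s}.
\]
After cancelling $\phi(z)^s$, the $j$-th term becomes $e^{scjz-sc^2j^2/2}$. The sum over $j\ge0$ then increases with $z$ from $1$ to $\infty$, and the sum over $j<0$ decreases from $\infty$ to $0$. So $F$ is indeed a continuous distribution function. Moreover, $F(z)-F(z-c)=c\,\psi_c(z)^{-s}$. Integrating \eqref{eq:zwin} against $dF(\tau)$ gives $\sum_ir_i\,c\,\psi_c(z_i)^{-s}\le1$. By \eqref{eq:holder},
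\[
\kappa_n\ge c^\rho\Big(\int\psi_c^{-\rho}\,d\mu_n\Big)^s.
\]
Together with \eqref{eq:ident} and \eqref{eq:weak}, this shows that $\liminf\kappa_n/\Lambda_\rho(c_n)\ge1$.

\emph{Upper bound.} Fix $\eta\in(0,1/2)$ and $\zeta>0$, and set
\[
r_i=\begin{cases}(1-2\eta)\dfrac{Q_i\,\psi_c(z_i)}{c\,\bar g(c)},&|z_i|\le\zeta,\\[3mm]
\dfrac{\eta}{i(1+\log M)},&|z_i|>\zeta.\end{cases}
\]
To check \eqref{eq:zwin}, let $J=[\tau,\tau+c)\cap[-\zeta,\zeta]$. Given $\delta>0$, uniform continuity lets us divide $[-\zeta,\zeta]$ into finitely many intervals, independent of $n$, on each of which $\psi_c$ varies by at most $\delta$. Applying Lemma~\ref{lem:rank}(b) to their intersections with $J$, and using $\phi\le1/2$, gives
\[
\int_J\psi_c\,d\mu_n\le\int_J\psi_c\phi+\delta c+O(1/\sqrt n)\le c\,\bar g(c)+\delta c+O(1/\sqrt n),
\]
uniformly in $\tau$. Since $M\to\infty$, we have $1/\sqrt n=o(c)$. Taking $\delta$ small, we see that for large $n$ the ranks with $|z_i|\le\zeta$ contribute at most $1-\eta$ to any window. The other ranks contribute at most $\eta$, by Lemma~\ref{lem:basic}(b). So $r$ is admissible.

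For large $n$, $1+\log M\le2c\sigma\sqrt n$. Lemma~\ref{lem:rank}(a) then gives
\[
\kappa_n\le\frac{c^\rho\bar g(c)^\rho}{(1-2\eta)^\rho}\int_{[-\zeta,\zeta]}\psi_c^{-\rho}\,d\mu_n+\Big(\frac{2C_1\sigma c}{\eta}\Big)^\rho\mu_n\{|z|>\zeta\}.
\]
Divide by $\Lambda_\rho(c)=c^\rho\bar g(c)^s$. Letting $n\to\infty$, then $\zeta\to\infty$, and then $\eta\to0$ shows that $\limsup\kappa_n/\Lambda_\rho(c_n)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Fix $\epsilon$ and use \eqref{eq:window}. Both $M_n=Cm_n$ and $M_n=m_n/(\log m_n)^C$ satisfy $\log M_n\sim\log m_n$. The properties of $\Lambda_\rho$ imply that $\Lambda_\rho(c_n')\sim\Lambda_\rho(c_n)$ whenever $c_n'\sim c_n$. By Lemma~\ref{lem:K}, both values of $K$ in \eqref{eq:window} are therefore asymptotic to $\Lambda_\rho(\log m_n/(\sigma\sqrt n))R_n$. This quantity tends to infinity, because $R_n$ grows exponentially and $\Lambda_\rho(c)\asymp\min\{c,1\}^\rho$. So the additive constants are negligible. Let $\epsilon\to0$.
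\end{proof}

\begin{corollary}\label{cor:price}
For all $n\ge1$ and $m\ge2$, with constants depending only on $P_X$ and $\rho$,
\[
\frac{W_m(P_X^n)}{S(P_X^n)}\asymp\min\{\log m,\sqrt n\}^\rho.
\]
Moreover, for any sequence $m_n\ge2$, the best i.i.d.\ strategy has cost $(1+o(1))W_{m_n}(P_X^n)$ if and only if $\log m_n/\sqrt n\to\infty$.
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:window}(ii), Lemma~\ref{lem:basic}(a,b) and Lemma~\ref{lem:rank}(c). If the lower bound failed along a sequence of pairs $(n,m)$, then both coordinates would tend to infinity, because $W_m\ge S$. This would contradict Theorem~\ref{thm:iid} and Lemma~\ref{lem:rank}(c).

The best i.i.d.\ strategy has cost $U(P_X^n)\sim\Gamma_\rho R_n$ under every schedule. If $\log m_n/\sqrt n\to\infty$, then $W_{m_n}/U\to1$ by Theorem~\ref{thm:iid}. Otherwise $\log m_n/(\sigma\sqrt n)$ has a finite limit $c$ along a subsequence. Along it, $W_{m_n}/U$ tends to $\Lambda_\rho(c)<1$ if $c>0$, and to zero if $c=0$ by the first part.
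\end{proof}

\section{Conclusion}

Under arbitrary reordering, no strategy improves on i.i.d.\ guessing, for any finite source and any non-decreasing cost. When each agent's queries stay in order, the agents can exploit their own query counts, and the cost is governed by Kraft's inequality on windows of ranks. For non-uniform i.i.d.\ passwords, the price of asynchrony grows like $(\log m)^\rho$ until $\log m$ reaches the order of $\sqrt n$, and then saturates. For these passwords, a defense that forces an attack onto $m$ unsynchronized machines with in-order connections raises the expected number of queries by a factor of order $\min\{\log m,\sqrt n\}$.

Some questions remain open. For fixed $m\ge2$ we have determined $W_m$ only up to constant factors. Theorems~\ref{thm:exact} and~\ref{thm:window} cover sources with memory, but we have evaluated the limit in Theorem~\ref{thm:iid} only for i.i.d.\ letters. Finally, a scheduler that inspects the queries before ordering them defines a different game, to which our upper bounds do not apply.

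\appendices
\section{Additional Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Larger windows give stronger constraints, and every probability vector is admissible. If $r$ is $M$-admissible then $r/k$ is $M^k$-admissible, because $[t,M^kt)$ is a union of $k$ windows of ratio $M$.

(b) For integers $t\ge1$, $\sum_{t\le i<Mt}1/i\le1+\log M$. These are the harmonic weights of Ar\i kan's inequality \cite{Arikan}, restricted to a window.

(c) Put $p_i=0$ for $i>N$. For $k\ge0$ let $I_k$ be the set of integers in $[2^k,2^{k+1})$, and let $u_k=2^{k(1+\rho)}p_{2^k}$. Since $p_i$ is non-increasing, $S\le2^\rho\sum_ku_k$. Let $r$ be $M$-admissible, and let $k\ge1$ with $2^k\le N$. The $2^{k-1}$ ranks in $I_{k-1}$ have $p_i\ge p_{2^k}$, and their $r_i$ sum to at most one. Therefore
\[
\sum_{i\in I_{k-1}}p_ii^\rho\ge2^{-1-\rho}u_k,\qquad\sum_{i\in I_{k-1}}p_ir_i^{-\rho}\ge2^{-1-\rho}u_k,
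\]
where the second bound uses Jensen's inequality. Also $u_0\le1\le\min\{S,K_M\}$. Hence
\begin{equation}\label{eq:dyadic}
\sum_ku_k\le(1+2^{1+\rho})\min\{S,K_M\}.
\end{equation}
This proves (c) with $C_0=2^{1+\rho}(1+2^{1+\rho})$.

(d) For any realization of the queries, the finite values $G(i)$ are distinct positive integers. So at most $2^{k+1}/D$ ranks in $I_k$ have $G(i)\le i/D$. Each has $p_ii^\rho\le2^{(k+1)\rho}p_{2^k}$, so together they contribute at most $2^{1+\rho}u_k/D$. Sum over $k$ and use \eqref{eq:dyadic}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $y_i=-\log Q_i$, which is non-decreasing in $i$, and let $\hat y_i=(y_i-nH(Q_X))/(\sigma\sqrt n)$. Under $Q_X^n$, the quantity $y$ is a sum of $n$ bounded i.i.d.\ variables with mean $H(Q_X)$ and variance $\sigma^2>0$. The Berry--Esseen theorem \cite[Sec.~XVI.5]{Feller} gives a constant $\beta$ such that, for every $n$ and every interval $J$,
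\begin{equation}\label{eq:BE}
\Big|\sum_{i:\ \hat y_i\in J}Q_i-\int_J\phi\Big|\le\frac\beta{\sqrt n}.
\end{equation}

(a) By \eqref{eq:BE}, the strings with $y$ in a given interval of length one have total probability at most $\beta'/\sqrt n$, where $\beta'=\beta+1/\sigma$. A string with $y\in(y_i-k-1,y_i-k]$ has probability at least $e^{k-y_i}$. Counting these strings for $k=0,1,\dots$ gives
\[
i\le\sum_{k\ge0}e^{y_i-k}\frac{\beta'}{\sqrt n}\le\frac{2\beta'}{Q_i\sqrt n}.
\]

(b) Let $h=\sigma(\beta+1)/\phi(\zeta+2)$, and take $n$ large enough that $h\le\sigma\sqrt n$. Suppose that $|\hat y_i|\le\zeta+1$. By \eqref{eq:BE}, the strings with $y\in[y_i-h,y_i)$ have total probability at least $1/\sqrt n$. Each of them precedes $i$ and has probability at most $e^hQ_i$. Thus
\begin{equation}\label{eq:ranklow}
iQ_i\ge e^{-h}/\sqrt n\qquad\text{whenever }|\hat y_i|\le\zeta+1.
\end{equation}
Together with (a), this gives $z_i=\hat y_i+O(1/\sqrt n)$ uniformly over these ranks.

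For large $n$, \eqref{eq:BE} provides a rank with $\hat y_i\in[\zeta+\frac12,\zeta+1]$, and this rank has $z_i>\zeta$. Both $z_i$ and $\hat y_i$ are monotone in $i$, so every rank with $\hat y_i>\zeta+1$ has $z_i>\zeta$. In the same way, $\hat y_i<-\zeta-1$ implies $z_i<-\zeta$. Consequently, for an interval $J\subseteq[-\zeta,\zeta]$, the set $\{i:z_i\in J\}$ lies between the sets $\{i:\hat y_i\in J^-\}$ and $\{i:\hat y_i\in J^+\}$, where $J^\mp$ is $J$ shrunk or enlarged by $O(1/\sqrt n)$ at each end. Now apply \eqref{eq:BE}.

(c) We have $S(P_X^n)=R_n\sum_iQ_i(iQ_i)^\rho$. The upper bound follows from (a). For large $n$, the lower bound follows from \eqref{eq:ranklow} with $\zeta=1$, since the ranks with $|\hat y_i|\le2$ then have total probability at least $1/2$. The finitely many remaining values of $n$ affect only the constant.
\end{proof}

\end{document}
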